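\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\ZZ}{\mathbb{Z}}
\newcommand*{\EE}{\mathbb{E}}
\newcommand*{\J}{\mathcal{J}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Var}{Var}

\title{On Hilbert Space Embeddings of\\
Gromov--Wasserstein Distances on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\alpha>0$, and let $\GW$ be the Gromov--Wasserstein distance with
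quadratic loss and cost $|s-t|^\alpha$ between probability measures on $\RR$
with finite moments of order $2\alpha$. We show that a map $\Phi$ into Hilbert
space with
\[
  \GW(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|\le C_\alpha\GW(\mu,\nu)
\]
exists if and only if $\alpha\ge1$. This covers the classical distance and the
squared cost used for slicing, although for both of them sorting $n$ points
can be wrong by a factor of order $\sqrt n$. For $\alpha\ge1$, the sliced
distance inherits the embedding with a constant independent of the dimension.
For $\alpha<1$, the square root of every finite metric occurs among measures
on the line up to an arbitrarily small error, so that not even a coarse
embedding exists. Our map is infinite-dimensional, and we do not claim a fast
algorithm for it.
\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) distance of M\'emoli \cite{Mem} compares measures
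through their pairwise distances. Vayer et al.\ \cite{VFC} proposed to slice
it, that is, to average it over one-dimensional projections. For the quadratic
Wasserstein distance, slicing succeeds because transport on the line is flat:
sorting, or passing to the quantile function, is an isometry into $L^2(0,1)$.
This gives a closed formula, and it makes the methods of Hilbert space
geometry available. Beinert, Heiss and Steidl \cite{BHS} showed that sorting
does not solve the GW problem on the line for any cost $|s-t|^\alpha$. In
their example, it even overestimates the distance by a factor of order
$\sqrt n$.

Since then, further counterexamples and a sufficient condition for sorting
have been given in \cite{DLV}. For $\alpha=2$, Zhang et al.\ \cite{ZGMS}
reduce the problem to a one-parameter family of transport problems. They also
compare GW with the Wasserstein distance up to isometries, with constants
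depending on moments of the measures. Other works obtain a simpler structure
by changing the distance: they use inner product costs \cite{GRG}, slice a
lower bound \cite{PB}, or linearize at a reference space \cite{BBS}. These
results leave open whether the premise of slicing is correct. Is the GW
distance on the line flat, at least up to a constant factor?

The contribution of this paper is to answer this question, for the quadratic
loss and every exponent $\alpha>0$. The answer is yes for $\alpha\ge1$, with a
factor that depends neither on the number of points nor on their spread. For
$\alpha<1$, the GW space over the line is universal in the sense in which
Andoni, Naor and Neiman \cite{ANN} proved the Wasserstein space over $\RR^3$
to be universal; see \cite{LM} for recent work on embeddings of subsets of
Wasserstein spaces. Both halves rest on the mechanism of \cite{BHS}, that a
distant group of points can be reflected at little cost. For $\alpha<1$, such
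reflections can be nested along a binary tree. For $\alpha\ge1$, they all take
place around one centre, and we can construct stable invariants for them.

\section{Gromov--Wasserstein Distances and Embeddings in $\RR$}

Fix $\alpha>0$, and let $\mathcal P_{2\alpha}(\RR^d)$ be the set of
probability measures with finite moments of order $2\alpha$. For
$\mu,\nu\in\mathcal P_{2\alpha}(\RR)$, we set
\[
  \GW(\mu,\nu)^2\coloneqq\inf_\pi\iint
  \bigl(|s-s'|^\alpha-|t-t'|^\alpha\bigr)^2\,d\pi(s,t)\,d\pi(s',t'),
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. The corresponding
assignment, or Gromov--Monge, problem for $x,y\in\RR^n$ is
\[
  \GM(x,y)\coloneqq\min_{\sigma\in S_n}D(x,y_\sigma),\qquad
  D(x,y)^2\coloneqq\frac1{n^2}\sum_{a,b=1}^n
  \bigl(|x_a-x_b|^\alpha-|y_a-y_b|^\alpha\bigr)^2,
\]
with $y_\sigma\coloneqq(y_{\sigma(a)})_a$. Unlike \cite{BHS}, we take square
roots, so that $\GW$, $\GM$ and $D$ are pseudometrics. Points may coincide.
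The limit of the example in \cite{BHS} is $x=(-1,0,\dots,0,1)$,
$y=(-1,-1,0,\dots,0)$. Here $n^2\GM^2\le2\cdot4^\alpha$, whereas both monotone
assignments have $n^2D^2\ge4(n-3)$.

\begin{theorem}\label{thm:main}
\begin{enumerate}[\upshape(i)]
\item Let $\alpha\ge1$. There are a constant $C_\alpha$ and maps
  $\Phi_n\colon\RR^n\to\ell_2$, $n\ge1$, and
  $\Phi\colon\mathcal P_{2\alpha}(\RR)\to\ell_2$ such that
  \begin{align}
    \GM(x,y)&\le\|\Phi_n(x)-\Phi_n(y)\|\le C_\alpha\GM(x,y),\label{eq:disc}\\
    \GW(\mu,\nu)&\le\|\Phi(\mu)-\Phi(\nu)\|\le C_\alpha\GW(\mu,\nu).
    \label{eq:cont}
  \end{align}
\item Let $0<\alpha<1$. For every finite metric space $(M,d)$ and every
  $\epsilon>0$, there are $n$ and empirical measures $\mu_p$, $p\in M$, of $n$
  real points with
  \[
    |\GW(\mu_p,\mu_q)^2-d(p,q)|\le\epsilon,\qquad p,q\in M .
  \]
  Hence there is no coarse embedding, that is, no map $\Phi$ into Hilbert
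  space with $h_1(\GW(\mu,\nu))\le\|\Phi(\mu)-\Phi(\nu)\|\le
  h_2(\GW(\mu,\nu))$ for non-decreasing functions $h_1,h_2$ with $h_1$
  unbounded.
\end{enumerate}
\end{theorem}

Write $\mu^\theta$ for the image of a measure on $\RR^d$ under
$x\mapsto\theta\cdot x$. The map $\mu\mapsto(\Phi(\mu^\theta))_\theta\in
L^2(\mathbb S^{d-1};\ell_2)$ gives the following consequence.

\begin{corollary}
For $\alpha\ge1$ and every $d$, the sliced distance
$\bigl(\int_{\mathbb S^{d-1}}\GW(\mu^\theta,\nu^\theta)^2\,d\theta\bigr)^{1/2}$
on $\mathcal P_{2\alpha}(\RR^d)$ embeds into Hilbert space with distortion at
most $C_\alpha$.
\end{corollary}

We begin with the negative part. Quotients of the Hamming cube by linear codes
were used as obstructions to embeddings by Khot and Naor \cite{KN}. We show
that they arise on the line.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $\alpha\le2$, the kernel $|s-t|^\alpha$ is conditionally negative
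definite. The GW objective is therefore concave on the doubly stochastic
matrices, and $\GW=\GM$ for empirical measures of equal size, cf.\ \cite{ML}.
Put $\dis\coloneqq n^2\GM^2$. Let $x,y\in\RR^n$ and $x',y'\in\RR^m$, and
compare $(x,x'+L)$ with $(y,y'+L)$ as $L\to\infty$. The cost of an assignment
that does not respect the partition into two groups tends to infinity. For the
other assignments, pairs from different groups contribute $O(L^{2\alpha-2})$,
which tends to zero. Thus $\dis$ converges to
\begin{equation}\label{eq:pair}
  \begin{cases}
    \dis(x,y)+\dis(x',y'), & m\ne n,\\
    \min\{\dis(x,y)+\dis(x',y'),\ \dis(x,y')+\dis(x',y)\}, & m=n.
  \end{cases}
\end{equation}

Call a kernel $\Delta(u,v)$ on a finite set \emph{realizable} if it is a limit
of kernels $\dis(x^u,x^v)$ with $x^u\in\RR^n$ and $n$ fixed. Positive
multiples of realizable kernels are realizable by scaling. Let $\mathcal E$ be
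the edge set of the complete graph on $M$, with lengths $d_e$. For
$u\in\mathbb F_2^{\mathcal E}$, start with one point and append, one edge
after the other, the pair $(0,u_e(d_e/2)^{1/(2\alpha)})$ at a large distance.
The two group sizes always differ, so \eqref{eq:pair} shows that
$|u+v|_d\coloneqq\sum_{u_e\ne v_e}d_e$ is realizable.

If a translation invariant kernel $\Delta$ is realizable and
$c\in\mathbb F_2^{\mathcal E}$, then the vectors $(x^u,x^{u+c}+L)$ realize
$2\min\{\Delta(u,v),\Delta(u,v+c)\}$, which is again translation invariant.
Running through a basis of the cycle space $\mathcal Z$, we realize
$\min_{c\in\mathcal Z}|u+v+c|_d$. Let $u_p$ be a path from a fixed vertex to
$p$. For $p\ne q$, the coset $u_p+u_q+\mathcal Z$ consists of the edge sets
whose vertices of odd degree are $p$ and $q$. Each of them contains a path
from $p$ to $q$, so the minimum is $d(p,q)$.

Finally, take for $M$ the graphs of a $3$-regular expander family. If $\Phi$
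were a coarse embedding, the Poincar\'e inequality would bound the mean of
$\|\Phi(\mu_p)-\Phi(\mu_q)\|^2$ over all pairs, whereas the median of $d(p,q)$
tends to infinity, cf.\ \cite{LLR}.
\end{proof}

For part (i), it suffices to prove \eqref{eq:disc}. Indeed, choose for every
$\mu$ vectors $x^n(\mu)\in\RR^n$ whose empirical measures converge to $\mu$ in
the Wasserstein distance of order $2\alpha$. By H\"older's inequality, $\GW$
is continuous under this convergence, and the $\GM$ distance of two such
sequences with the same limit tends to zero. Using $\GM\ge\GW$ in one
direction and samples of a nearly optimal coupling in the other, we get
$\GM(x^n(\mu),x^n(\nu))\to\GW(\mu,\nu)$. Hence
$\Phi(\mu)\coloneqq(\Phi_n(x^n(\mu))-\Phi_n(0))_n$ satisfies \eqref{eq:cont}
in an ultrapower of $\ell_2$. This is a Hilbert space, and the image of $\Phi$
is separable.

To prove \eqref{eq:disc}, we describe a point by its distance from a centre
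and by its side. Moving points to the other side shifts the ranks of the
remaining ones; this is treated in Section~\ref{sec:shift}. Moreover, whole
ranges of scales can be reflected; this is treated in Section~\ref{sec:sign}.
Section~\ref{sec:ass} combines the two.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants in
Sections~\ref{sec:shift} and~\ref{sec:sign}, and constants depending only on
$\alpha$ in Section~\ref{sec:ass}. Our maps are collections of functions,
called \emph{features}, whose differences are measured in $L^2$. Lipschitz
bounds are checked along line segments, and a dot or $\partial$ denotes the
derivative along the segment. For fixed values of their arguments, the
features are absolutely continuous on each segment. By Minkowski's inequality,
it is thus enough to bound the $L^2$ norm of the pointwise derivative almost
everywhere.

\section{Distribution Functions up to Shifts}\label{sec:shift}

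Let $\mathcal F$ be the set of sequences $f=(f_i)_{i\in\ZZ}$ of distribution
functions of probability measures on $[-1,1]$, all but finitely many of which
are \emph{trivial}, that is, equal to $1_{[0,\infty)}$. With
$\tau_kf_i\coloneqq f_i(\cdot-k)$, we set
\[
  d(f,g)^2\coloneqq\inf_k\ \sum_i\|\tau_{k_i}f_i-g_i\|_{L^2(\RR)}^2
  +\sum_i|k_i-k_{i-1}|,
\]
where $k$ runs over the finitely supported real sequences. Truncating $k$ to
$[-2,2]$ increases no term. A minimization over a single shift is familiar
from transport on the circle \cite{DSS}.

\begin{proposition}\label{prop:shift}
There is a map $\Theta$ from $\mathcal F$ into Hilbert space with
$\|\Theta(f)-\Theta(g)\|\asymp d(f,g)$.
\end{proposition}

We use two standard facts. For a density $p$ depending on a parameter,
$\J(p)\coloneqq\int(\partial\sqrt p)^2$ is a quarter of the Fisher
information, and for successive random choices it is the sum of the expected
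conditional values. For a Poisson process $\Pi$ with intensity $\pi$, the
Mecke formula reads
$\EE\sum_{a\in\Pi}F(a,\Pi)=\int\EE F(a,\Pi\cup\{a\})\,d\pi(a)$, see \cite{LP}.

\begin{proof}
We define the features for all measures on $[-3,3]$. The map $\Theta$ consists
of these features minus those of the trivial sequence.

\emph{Step 1: Random reference points.}
For a single distribution function $f$ and $j\ge0$, put
\[
  z(\omega)\coloneqq\int e^{\ii\omega t}\,df(t),\qquad
  E(\omega)\coloneqq\int_0^\omega|z|^2,\qquad
  E_j\coloneqq E(2^j),\qquad E_{-1}\coloneqq0 .
\]
Then $E_0\asymp1$, and Plancherel's theorem gives
$\|f-g\|^2\asymp\int_0^\infty|z_f-z_g|^2\omega^{-2}d\omega$. A hat function
has a non-negative Fourier transform, so the integral of $|z|^2$ against its
translates is largest for the one centred at zero. This yields Wiener's
inequality
\begin{equation}\label{eq:wiener}
  E(M\omega)\lesssim M\,E(\omega),\qquad M\ge1 .
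\end{equation}

Fix smooth, compactly supported $\chi,\psi\ge0$ such that
$\sum_{m\in\ZZ}\chi(\cdot+2\pi m)^2=1$ and $\psi^2$ is a probability density
on $(-1,1)$. Let $\Lambda_0$ be the mean of $df$. For $j\ge1$, we proceed as
follows.
\begin{itemize}
\item Draw $\omega_j\in(0,2^j]$ with density $\frac32|z|^2E^{1/2}/E_j^{3/2}$.
\item Among the real $\theta$ with
  $e^{\ii\theta}=e^{-\ii\omega_j\Lambda_{j-1}}z(\omega_j)/|z(\omega_j)|$,
  choose $\theta_j$ with probability $\chi(\theta_j)^2$, and put
  $\Lambda_j\coloneqq\Lambda_{j-1}+\theta_j/\omega_j$.
\item Draw $y_j$ with density $\psi(\cdot-\theta_j)^2$.
\end{itemize}
Let $p_j$ be the density of the \emph{label}
$\lambda=(\omega_1,y_1,\dots,\omega_j,y_j)$, where $p_0=1$. Given $f$, the
label determines $\theta_1,\dots,\theta_j$, so that
$\Lambda_j=\Lambda_j(\lambda)$ wherever $p_j(\lambda)>0$. Replacing $f$ by
$\tau_kf$ preserves $p_j$ and adds $k$ to $\Lambda_j$.

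Along a segment of distribution functions, put
\[
  s_j\coloneqq E_j^{-3/2}\Bigl(\|\dot f\|^2
  +\int_0^{2^j}E^{1/2}\,|\dot z|^2\,\omega^{-2}\,d\omega\Bigr).
\]
We claim that
\begin{equation}\label{eq:anchor}
  \EE\dot\Lambda_j^2+4^{-j}\J(p_j)\lesssim s_j,\qquad
  \sum_{j\ge0}(E_j-E_{j-1})\,s_j\lesssim\|\dot f\|^2 .
\end{equation}
The second bound follows from
$\sum_{2^j\ge\omega}(E_j-E_{j-1})E_j^{-3/2}\le3E(\omega)^{-1/2}$. Next,
$\dot\Lambda_0^2\lesssim\|\dot f\|^2$. For $j\ge1$, the number
$\omega_j\Lambda_j$ is an argument of $z(\omega_j)$. Hence
$|\dot\Lambda_j|\le|\dot z(\omega_j)|/(\omega_j|z(\omega_j)|)$ and
$\EE\dot\Lambda_j^2\lesssim s_j$. On $(0,2^j]$, we have
$\dot E^2\le4E\int_0^{2^j}|\dot z|^2$. The choice of $\omega_j$ therefore
contributes $O(E_j^{-1}\int_0^{2^j}|\dot z|^2)$ to $\J$, which is $O(4^js_j)$
by \eqref{eq:wiener}. The choice of $y_j$ contributes
$O(\EE\dot\theta_j^2)=O(4^j(s_j+s_{j-1}))$. By \eqref{eq:wiener},
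$s_l\lesssim2^{3(j-l)/2}s_j$ for $l\le j$, and summation over $l$ proves
\eqref{eq:anchor}.

\emph{Step 2: Local features.}
Put $\pi_j\coloneqq2^{-j}(E_j-E_{j-1})$ and $\epsilon_j\coloneqq2^{-j}E_j\le1$.
With $\vartheta(u)\coloneqq\frac\pi2\min\{(u-1)_+,1\}$, let
\[
  \rho_j\coloneqq\int_0^\infty\prod_{l=0}^j\cos^2\vartheta(u/\epsilon_l)\,du,
  \qquad \rho_j'\coloneqq\rho_{j-1}-\rho_j\ge0,\qquad\rho_0'\coloneqq0 .
\]
By \eqref{eq:wiener}, $\rho_j\asymp\min_{l\le j}\epsilon_l\asymp\epsilon_j$.
In particular, $\rho_0\asymp1$ and $\rho_{j+1}\asymp\rho_j$. Let
$B_0\coloneqq(0,1]$ and $B_j\coloneqq(2^{j-1},2^j]$. The \emph{local features}
of $f$ are, for $j\ge0$,
\begin{equation}\label{eq:local}
  \sqrt{2^{-j}\rho_j},\quad\sqrt{2^{-j}\rho'_j},\quad
  \sqrt{2^{-j}\pi_jp_j(\lambda)},\quad
  \sqrt{p_j(\lambda)}\,e^{-\ii\omega\Lambda_j(\lambda)}\,
  \frac{z(\omega)}\omega\quad(\omega\in B_j).
\end{equation}
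They are invariant under shifts, and their derivatives have total squared norm
$O(\|\dot f\|^2)$. Indeed, for the last two features, level $j$ contributes
\[
  O\Bigl(\int_{B_j}|\dot z|^2\omega^{-2}
  +(E_j-E_{j-1})\bigl(\EE\dot\Lambda_j^2+4^{-j}\J(p_j)\bigr)\Bigr),
\]
and \eqref{eq:anchor} applies. The roots of $\rho_j$ and $\rho_j'$ are
$L^2(du)$ norms of products of sines and cosines. So their derivatives are
$O(\sum_{l\le j}a_l)$ with
$a_l^2\coloneqq\dot\epsilon_l^2/\epsilon_l
\lesssim2^{-l}\int_0^{2^l}|\dot z|^2$, and
$\sum_j2^{-j}(\sum_{l\le j}a_l)^2\lesssim\sum_l2^{-l}a_l^2
\lesssim\|\dot f\|^2$.

\emph{Step 3: Cell features.}
Now let $f$ be a sequence, and write $f_x\coloneqq f_{\lfloor x\rfloor}$ for
$x\in\RR$. All quantities above become functions of $x$, and the local
features are integrated over $x$. We write $\rho_j(I)\coloneqq\int_I\rho_j$.

Take a Poisson process of unit intensity on $\RR\times(0,\infty)$. The
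abscissae of its points below the graph of $\rho_j$ are the \emph{$j$-cuts},
and the intervals between consecutive $j$-cuts are the \emph{$j$-cells}. They
become coarser as $j$ grows. Independently, take for each $j$ a Poisson
process of \emph{tokens} $a=(x,\lambda)$ of level $j$ with intensity
$\pi_j(x)p_j(x,\lambda)$. Such a token has the \emph{charge}
$c_a\coloneqq2^j$ and the \emph{value}
$\Lambda_a\coloneqq\Lambda_j(x,\lambda)$. The tokens of level at most $j$ in
an interval $I$ have the expected total charge $\int_IE_j\asymp2^j\rho_j(I)$.

The tokens \emph{of} a $j$-cell $C$ are those of level at most $j$ located in
$C$. We split them into groups: every token of level $j$ forms a group, and so
do the tokens of every $(j-1)$-cell in $C$. For real numbers $h=(h_a)$, let
\[
  X_C(h)\coloneqq\bigl(\sqrt{c_G}\,(\bar h_G-\bar h_C)\bigr)_G,
\]
where $G$ runs over the non-empty groups, $c_G$ is the total charge, and the
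bar denotes the charge-weighted mean. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
  \sum_{l\le j}\ \sum_{l\text{-cells }C'\subset C}|X_{C'}(h)|^2
  =\min_{s\in\RR}\sum_{a\text{ of }C}c_a(h_a-s)^2 .
\end{equation}
The \emph{record} of $C$ consists of its endpoints $x,y$, the $(j-1)$-cuts
$x_m$ inside, and its tokens. The expected number of $j$-cells with a given
record has the density
\begin{equation}\label{eq:q}
  q_j=\rho_j(x)\rho_j(y)\prod_m\rho'_j(x_m)\prod_a(\pi_{l_a}p_{l_a})(a)\,
  \exp\Bigl(-\int_C\Bigl(\rho_j+\rho_j'+\sum_{l\le j}\pi_l\Bigr)\Bigr)
\end{equation}
with respect to a measure independent of $f$, where $l_a$ is the level of $a$.
Let $\Gamma$ be the feature map of the Gaussian kernel \cite{Sch}, so that
$\|\Gamma(u)\|=1$ and $\|\Gamma(u)-\Gamma(v)\|^2\asymp\min\{1,|u-v|^2\}$. The
\emph{cell features} are the following functions of the record:
\[
  2^{-j/2}\sqrt{q_j}\ \Gamma\bigl(2^{j/2}X_C(\Lambda)\bigr),\qquad j\ge0 .
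\]
For two sequences $f,g$, their squared difference at a record is comparable to
\begin{equation}\label{eq:diff}
  2^{-j}\Bigl(\sqrt{q_j^f}-\sqrt{q_j^g}\Bigr)^2
  +\sqrt{q_j^fq_j^g}\,\min\{2^{-j},|X_C(h)|^2\},\qquad
  h_a\coloneqq\Lambda_a^g-\Lambda_a^f .
\end{equation}

\emph{Step 4: Upper bound.}
We first move along a segment. A record is generated by choosing $x$ with
intensity $\rho_j$ and observing the processes up to the next $j$-cut. Given
$x$, the logarithmic derivative of \eqref{eq:q} is a stopped compensated
Poisson integral. Since $\int_{-\infty}^y\rho_j(x)e^{-\rho_j([x,y])}dx=1$ for
all $y$, the isometry for such integrals gives
\[
  \J(q_j)=\int_\RR\Bigl(2(\partial\sqrt{\rho_j})^2
  +\bigl(\partial\sqrt{\rho_j'}\bigr)^2+\sum_{l\le j}\J(\pi_lp_l)\Bigr)\,dx .
\]
By Step~2, $\sum_j2^{-j}\J(q_j)\lesssim\sum_i\|\dot f_i\|^2$. By
\eqref{eq:pyth} and \eqref{eq:anchor}, the same bound holds for
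$\EE\sum_{j,C}|X_C(\dot\Lambda)|^2\le\EE\sum_ac_a\dot\Lambda_a^2$. Hence
\begin{equation}\label{eq:move}
  \|\Theta(f)-\Theta(g)\|^2\lesssim\sum_i\|f_i-g_i\|^2 .
\end{equation}

We also need deterministic partitions $\mathcal I_j$ of $\RR$ into half-open
intervals of $\rho_j^f$-mass at most one such that any two neighbours have
total mass greater than one. As $\rho_j\le\rho_{j-1}$, we can obtain
$\mathcal I_j$ from $\mathcal I_{j-1}$ by merging neighbours as long as
possible.

Let now $g_i=\tau_{k_i}f_i$, and let $V$ be the variation measure of
$x\mapsto k_{\lfloor x\rfloor}$. The local features and the $q_j$ coincide,
and $|X_C(h)|^2\le c_CV(C)^2$. A $j$-cell $C$ meets $N_C\le2\rho_j(C)+3$
intervals of $\mathcal I_j$, and
\[
  \min\{2^{-j},c_CV(C)^2\}\le(1+2^{-j}c_CN_C)
  \sum_{I\in\mathcal I_j,\ I\cap C\ne\emptyset}\min\{2^{-j},2^jV(I)^2\}.
\]
For fixed $I$, the sum of the first factor over the cells meeting $I$ has
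bounded expectation. Indeed, $\EE[c_C\mid\text{cuts}]\asymp2^j\rho_j(C)$, and
the $j$-cuts have unit rate with respect to $\rho_j$. Let $I_j(x)$ be the
interval of $\mathcal I_j$ containing $x$, and $t_j(x)\coloneqq2^jV(I_j(x))$.
Since $t_{j+1}\ge2t_j$, we obtain
\[
  \|\Theta(f)-\Theta(g)\|^2\lesssim\int\sum_j\min\{t_j,1/t_j\}\,dV
  \le4\sum_i|k_i-k_{i-1}| .
\]
Together with \eqref{eq:move}, this proves
$\|\Theta(f)-\Theta(g)\|\lesssim d(f,g)$ on $\mathcal F$.

\emph{Step 5: Lower bound on one interval.}
Fix $f,g\in\mathcal F$. Quantities without superscript refer to $f$. Let
$e(I)$ be the part of $\|\Theta(f)-\Theta(g)\|^2$ that comes from the local
features at $x\in I$ and the cells $C\subset I$. For $I\in\mathcal I_j$, let
$I^m$ be $I$ extended on each side by $\rho_j$-mass $m$. We call
$I\in\mathcal I_j$ \emph{good} if $e(I^3)\le\delta2^{-j}$, and \emph{bad}
otherwise. Here $\delta$ is a small absolute constant, on which the implied
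constants of this step do not depend. We claim that for good $I$ there is
$s_I\in[-2,2]$ with
\begin{equation}\label{eq:claim}
  \int_{I^1}\|\tau_{s_I}f_x-g_x\|^2\,dx\lesssim2^{-j}.
\end{equation}

Consider cuts and tokens of level at most $j$ with new intensities: each of
$\rho_j$, $\rho_l'$ and $\pi_lp_l$, $l\le j$, is replaced by the geometric
mean of its values for $f$ and $g$. The $l$-cuts then have the intensity
$\bar\rho_l\coloneqq\bar\rho_j+\sum_{l<m\le j}\bar\rho_m'
\le(\rho_l^f\rho_l^g)^{1/2}$. Let $\bar\pi$ be the new token intensity. By
\eqref{eq:local}, the squared differences of the roots of all these
intensities have total integral at most $\delta$ over $I^3$. This has two
consequences.

First, let $J\subset I^3$ be an interval with $\frac12\le\rho_l(J)\le7$. Since
$|\sqrt{ab}-a|\le\frac12a+\frac12(\sqrt a-\sqrt b)^2$, we have
$\bar\rho_l(J)\asymp1$, and the tokens of level at most $l$ in $J$ have
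expected charge $\asymp2^l$. Each charge is at most $2^l$, so by the
Paley--Zygmund inequality their total charge is $\gtrsim2^l$ with probability
$\gtrsim1$.

Second, \eqref{eq:q} gives $(q_l^fq_l^g)^{1/2}\ge e^{-\delta}\bar q_l$ for
cells in $I^3$. Taking expectations from now on for the new processes, we get
from \eqref{eq:diff}
\begin{equation}\label{eq:S}
  \EE S\lesssim\delta2^{-j},\qquad
  S\coloneqq\sum_{l\le j}\ \sum_{l\text{-cells }C\subset I^3}
  \min\{2^{-l},|X_C(h)|^2\}.
\end{equation}

With probability $\gtrsim1$, independently of the tokens, some $j$-cell
contains $I^2$ and lies in $I^3$. Thus \eqref{eq:pyth} and \eqref{eq:S} give
$\EE\min\{1,2^j\Var\}\lesssim\delta$, where
$\Var\coloneqq\min_s\sum c_a(h_a-s)^2$ is formed with the tokens in $I^2$.
Split these tokens at random into two independent Poisson processes. We can
fix an outcome of the first one which has charge $\gtrsim2^j$ and for which
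the conditional expectation is still $O(\delta)$. Let $s$ be its weighted mean
of $h$, and put
\[
  y_a\coloneqq\min\{1,2^jc_a(h_a-s)^2\},\qquad
  Y\coloneqq\sum y_a,\qquad Z\coloneqq2^{-j}\sum c_a,
\]
with sums over the second process. The triangle inequality gives
$2^j\Var\gtrsim Y/(1+Z)$. By the Mecke formula and Jensen's inequality,
\[
  \delta\gtrsim\EE\frac Y{1+Z+Y}\ge\frac{\EE Y}{3+\EE Z+\EE Y}.
\]
As $\EE Z\lesssim1$ and $\delta$ is small, we conclude that
\begin{equation}\label{eq:small}
  \int_{I^2}y_a\,d\bar\pi(a)=2\,\EE Y\lesssim\delta .
\end{equation}

We keep the number $s$ and return to the unconditioned processes. Call a token
in $I^2$ \emph{large} if $y_a=1$. Fix a possible large token $a$ of level $l$
in $I^1$. For an absolute $p\in(0,1)$, with probability at least $p$, the
$l$-cell $C$ containing its position lies in $I^2$ and has charge at least
$p2^l$. By \eqref{eq:small} and Markov's inequality, with probability at least
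$p/2$ we have in addition $\sum y_b\le p/4$ over the tokens in $I^2$. On this
event no token is large, and
\[
  2^{j+l}(\bar h_C-s)^2\le\tfrac14,\qquad\text{whereas}\qquad
  2^{j+l}(h_a-s)^2\ge1 .
\]
If we add $a$, it is the only large token and forms a group of $C$, so that
$|X_C(h)|^2\gtrsim2^l(h_a-s)^2$. We apply the Mecke formula to $S$ on the
event that exactly one token is large. Using \eqref{eq:S} for the large tokens
and \eqref{eq:small} for the others, we obtain
\begin{equation}\label{eq:tokens}
  \int_{I^1}\min\{2^{-l_a},2^{l_a}(h_a-s)^2\}\,d\bar\pi(a)\lesssim2^{-j}.
\end{equation}

To deduce \eqref{eq:claim}, fix $x$ and let
$T_l\coloneqq\int_{B_l}|e^{\ii\omega s}z_f-z_g|^2\omega^{-2}d\omega$. Let
$e_l$ be the squared difference of the local features of level $l$. For
$1\le l\le j$, we show
\begin{equation}\label{eq:band}
  T_l\lesssim e_l+\sqrt{\pi_l^f\pi_l^g}\int\sqrt{p_l^fp_l^g}\,
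  \min\{2^{-l},2^l(h-s)^2\}\,d\lambda .
\end{equation}
Put $A\coloneqq\int(p_l^fp_l^g)^{1/2}\le1$. If
$A(\pi_l^f\pi_l^g)^{1/2}\le(\pi_l^f+\pi_l^g)/4$, then the third feature in
\eqref{eq:local} gives $e_l\gtrsim2^{-l}(\pi_l^f+\pi_l^g)\gtrsim T_l$.
Otherwise, $A\ge\frac12$ and $\pi_l^f\asymp\pi_l^g$. Expanding the square for
the fourth feature, we find
\[
  e_l\ge\int\sqrt{p_l^fp_l^g}\int_{B_l}
  |e^{\ii\omega h}z_f-z_g|^2\,\omega^{-2}\,d\omega\,d\lambda,
\]
and \eqref{eq:band} follows from the triangle inequality. In the same way,
$T_0\lesssim e_0+(h-s)^2$, so \eqref{eq:band} holds for $\min\{1,T_0\}$.
Finally, $\sum_{l>j}T_l\lesssim2^{-j}(\rho_j^f+\rho_j^g)$ by
\eqref{eq:wiener}, and both $\rho_j^f(I^1)$ and $\rho_j^g(I^1)$ are $O(1)$.
Let $s_I$ be the truncation of $s$ to $[-2,2]$. Then
$\|\tau_{s_I}f_x-g_x\|^2\lesssim\min\{1,\sum_lT_l\}$, and \eqref{eq:tokens}
yields \eqref{eq:claim}.

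\emph{Step 6: Lower bound.}
Go through the bad intervals $I\in\mathcal I_j$ in the order of increasing
$j$, and select $I$ if $I^3$ is disjoint from the extensions selected before.
For $j'\ge j$, the set $I^3$ has $\rho_{j'}$-mass at most $7$, so it meets
$O(1)$ extensions of level $j'$. Since $e$ is superadditive,
\[
  \sum_j\sum_{I\in\mathcal I_j\text{ bad}}2^{-j}
  \lesssim\sum_j\sum_{I\in\mathcal I_j\text{ selected}}2^{-j}
  \le e(\RR)/\delta .
\]
Let $f_i,g_i$ be trivial for $|i|\ge N-1$, and let $j_*$ be large. All
intervals of lower level inside a good interval are good. So $[-N,N)$ is
covered without overlap by bad intervals of level $0$ and by maximal good
intervals of level at most $j_*$. A maximal good interval of level below $j_*$
has a bad parent, and a parent has $O(1)$ children. Hence the sum of $2^{-j}$
over the cover is $O(e(\RR)+N2^{-j_*})$.

Put $k(x)\coloneqq s_I$ on the good intervals of the cover and
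$k(x)\coloneqq0$ on the bad ones, which have length $O(1)$. Each interval
contributes $O(2^{-j})$ to $\int\|\tau_{k(x)}f_x-g_x\|^2dx$. The jump $m$ of
$k$ between neighbours $I,I'$ of levels $j\le j'$ is $O(2^{-j})$ as well. This
is clear for $j=0$. Otherwise, the intersection $J$ of their first extensions
has $\rho_j(J)\ge1$, and for $m\ge2^{-j}$, \eqref{eq:claim} and
\eqref{eq:wiener} give
\[
  2^{-j}\gtrsim\int_J\|\tau_mf_x-f_x\|^2dx\gtrsim\int_Jm^2E(1/m)\,dx
  \gtrsim m\,\rho_j(J)\ge m .
\]
Now take $k_i\coloneqq k(i+u)$ for $-N\le i<N$ with a suitable $u\in[0,1)$,
and $k_i\coloneqq0$ otherwise. At the two trivial end indices, the cost is
$|k_i|$, which pays for the jumps to zero. Letting $j_*\to\infty$, we obtain
$d(f,g)^2\lesssim e(\RR)=\|\Theta(f)-\Theta(g)\|^2$.
\end{proof}

\section{Sequences of Vectors up to Signs}\label{sec:sign}

Let $H$ be a real Hilbert space. For non-negative weights $c\in\ell_2(\ZZ)$
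and $\eta\in\{\pm1\}^\ZZ$, put
$\Cut_c(\eta)\coloneqq\sum_{\eta_j\ne\eta_{j-1}}c_j^2$. In our application the
weights depend on the data, so the embedding has to be Lipschitz in $c$ too.

\begin{proposition}\label{prop:sign}
There is a map $\Xi$ into Hilbert space such that, for $A,B\in\ell_2(\ZZ;H)$
and non-negative $c,c'\in\ell_2(\ZZ)$,
\begin{align}
  \|\Xi(A,c)-\Xi(B,c')\|&\lesssim\|A-B\|+\|c-c'\|,\label{eq:xi1}\\
  \|\Xi(A,c)-\Xi(B,c)\|^2&\asymp
  \inf_\eta\ \sum_j|A_j-\eta_jB_j|^2+\Cut_c(\eta).\label{eq:xi2}
\end{align}
\end{proposition}

\begin{proof}
By continuous extension, it suffices to treat finitely supported sequences.
The first features are $A_j\otimes A_j/|A_j|$. Their differences are
comparable to $\min_\pm|A_j\pm B_j|$, as is well known and seen by expanding
the square, cf.\ \cite{CIM}. Next, put
\[
  x_j\coloneqq\sum_{i<j}|A_i|^2,\qquad
  \rho(x)\coloneqq\min_j\,(c_j^2+|x-x_j|),\qquad
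  K(x,y)\coloneqq\frac{(1-2|x-y|/\rho(x))_+}{\rho(x)^{1/2}} .
\]
The function $\rho$ is $1$-Lipschitz and vanishes at both ends of
$[0,\|A\|^2]$. The second features are
\[
  K\bigl(x_j+u|A_j|^2,\ x_k+u'|A_k|^2\bigr)\,A_j\otimes A_k,
  \qquad j,k\in\ZZ,\quad u,u'\in(0,1).
\]
In their norms, the substitution $x=x_j+u|A_j|^2$, $y=x_k+u'|A_k|^2$ produces
the measure $dx\,dy$. The kernel
$\tilde K\coloneqq\rho(x)^{-1}1_{\{|x-y|\le\rho(x)/2\}}\ge K^2$ has bounded
integrals in each variable, since $\rho(x)\asymp\rho(y)$ on its support.

Along a segment, let $\gamma\coloneqq|\dot A_j|/|A_j|$ on $[x_j,x_{j+1})$, and
let $\gamma^*$ be its uncentred Hardy--Littlewood maximal function. Then
$\int(\gamma^*)^2\lesssim\int\gamma^2\le\|\dot A\|^2$. For fixed $j,k,u,u'$,
we have
\[
  \bigl|\partial|x-y|\bigr|\le2|x-y|\,\gamma^*(x),\qquad
  \frac{|\partial\rho(x)|}{\rho(x)}\le2\gamma^*(x)
  +\max_l\frac{2c_l|\dot c_l|}{c_l^2+|x-x_l|}.
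\]
The square of the last term has integral $O(\|\dot c\|^2)$. The squared norm
of the derivative of the second features is therefore at most a multiple of
\[
  \iint\tilde K\,\Bigl(\gamma^*(x)^2+\gamma^*(y)^2
  +\frac{|\partial\rho(x)|^2}{\rho(x)^2}\Bigr)\,dx\,dy
  \lesssim\|\dot A\|^2+\|\dot c\|^2,
\]
which proves \eqref{eq:xi1}.

For signs $h=(h_j)$, write $h(x)\coloneqq h_j$ on $[x_j,x_{j+1})$. Then
\[
  P(h)\coloneqq\|\Xi(A,c)-\Xi(hA,c)\|^2=4\iint_{h(x)\ne h(y)}K^2\,dx\,dy .
\]
If $K(x,y)>0$ and $x_l$ lies between $x$ and $y$, then
$2|x-x_l|\le\rho(x)\le c_l^2+|x-x_l|$, and so $|x-x_l|\le c_l^2$. Hence
$P(h)\lesssim\Cut_c(h)$. With \eqref{eq:xi1}, this gives the upper bound in
\eqref{eq:xi2}.

For the lower bound, choose $h_j$ to minimize $|h_jA_j-B_j|$. By the first
features and \eqref{eq:xi1}, both $\|hA-B\|^2$ and $P(h)$ are
$O(\|\Xi(A,c)-\Xi(B,c)\|^2)$. Divide every component of $\{\rho>0\}$ in
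$[0,\|A\|^2]$ by points with $y_{m+1}=y_m+\rho(y_m)/10$, and let $\tilde h$ be
the majority value of $h$ on each of the resulting intervals. On the union of
two adjacent intervals, $K^2\gtrsim1/\rho(y_m)$. Thus
\[
  |\{\tilde h\ne h\}|+\sum_{\text{jumps }y\text{ of }\tilde h}\rho(y)
  \lesssim P(h).
\]
Move each of the finitely many jumps $y$ to an index $l$ with
$\rho(y)=c_l^2+|y-x_l|$. This gives signs $\eta$ with
$\sum_{\eta_j\ne h_j}|A_j|^2+\Cut_c(\eta)\lesssim P(h)$, and \eqref{eq:xi2}
follows.
\end{proof}

\section{The Assignment Problem for $\alpha\ge1$}\label{sec:ass}

Let $\beta\coloneqq\alpha-1\ge0$ and $0^0\coloneqq1$. We write $\av F$ for the
average of $F$ over its free indices in $\{1,\dots,n\}$, and
$\av{F;\,\mathcal A}$ for $\av{F1_{\mathcal A}}$. Operations on vectors are
componentwise, and $\|r\|\coloneqq\av{r^2}^{1/2}$. A vector is written as $sr$
with signs $s\in\{\pm1\}^n$ and radii $r\in[0,\infty)^n$. Put
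\[
  N(r,r')^2\coloneqq\av{(r_a+r_b+r_a'+r_b')^{2\beta}(r_a-r_a')^2},\qquad
  \kappa(p,q)\coloneqq\max\{p,q\}^{2\beta}\min\{p,q\}^2 .
\]
From $|p^\alpha-q^\alpha|\asymp(p+q)^\beta|p-q|$ we obtain, with
$\xi\coloneqq ss'$,
\begin{equation}\label{eq:two}
  D(sr,sr')\lesssim N(r,r'),\qquad
  D(sr,s'r)^2\asymp\av{\kappa(r_a,r_b);\ \xi_a\ne\xi_b}.
\end{equation}
As the centre $m(x)$ of $x\in\RR^n$, we take the mean of its quantile function
over $[\frac13,\frac23]$. It commutes with translations and reflections, and
$|m(x)-m(y)|\le3\av{|x-y|}$.

\begin{lemma}\label{lem:centre}
For $\alpha\ge1$ and $x,y\in\RR^n$, we have
$N(|x-m(x)|,|y-m(y)|)\lesssim D(x,y)$.
\end{lemma}

\begin{proof}
Let $e_{ab}\coloneqq\bigl||x_a-x_b|-|y_a-y_b|\bigr|$,
$\delta_{ab}\coloneqq|x_a-x_b|+|y_a-y_b|$ and $M\coloneqq\av{\delta^{2\beta}}$.
Then $D^2\coloneqq D(x,y)^2\asymp\av{\delta^{2\beta}e^2}$. We first show
\begin{equation}\label{eq:four}
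  M\av{e^2}\lesssim D^2 .
\end{equation}
With $u\coloneqq x-y$ and $v\coloneqq x+y$, the numbers $e_{ab}$ and
$\delta_{ab}$ are the minimum and the maximum of $|u_a-u_b|$ and $|v_a-v_b|$.
Take four indices with $\delta_{ab}<\delta_{cd}/4$. Then, say,
$\delta_{ca}\ge\delta_{cd}/2$, and so $\delta_{cb}\ge\delta_{cd}/4$. By
symmetry, assume $\delta_{ca}=|v_c-v_a|$. Then $|v_c-v_b|\ge e_{ab}$ and
$|u_c-u_b|\ge e_{ab}-e_{ca}$, whence $e_{ab}\le e_{ca}+e_{cb}$. For arbitrary
four indices, $\delta_{cd}^\beta e_{ab}$ is thus at most a multiple of the sum
of $\delta^\beta e$ over their six pairs. Squaring and averaging gives
\eqref{eq:four}.

By Markov's inequality, there is an index $o$ such that the weights
$w_a\coloneqq\delta_{oa}^{2\beta}+M$ satisfy $\av w\le4M$ and
$\av{w_ae_{oa}^2}\lesssim D^2$. Translate so that $x_o=y_o=0$, and choose
signs $\xi$ with $|y_a-\xi_ax_a|=e_{oa}$. By \eqref{eq:two},
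$D(y,\xi x)\lesssim D$, and hence $D(x,\xi x)\lesssim D$. It follows that
\[
  \av{w_a\min\{|x_a|,|x_b|\}^2;\ \xi_a\ne\xi_b}\lesssim D^2 .
\]
Indeed, for the summand $M$ of $w_a$, use \eqref{eq:four} and
$2\min\{|x_a|,|x_b|\}\le e_{ab}+e_{oa}+e_{ob}$. For the other summand, use
\eqref{eq:two} if $|y_a|\le2|x_a|$, and $|x_a|\le e_{oa}$ if not.

Let $\lambda$ be the largest number such that $|x_b|\ge\lambda$ for at least a
third of the indices. Replacing $y$ by $-y$ if necessary, we have $\xi_b=1$
for at least half of these. So
$t_a\coloneqq\min\{|x_a|,\lambda\}1_{\xi_a=-1}$ satisfies
$\av{wt^2}\lesssim D^2$. Truncation to $[-\lambda,\lambda]$ changes neither
$m(x)$ nor $m(\xi x)$. Thus $|m(x)|\le\lambda$ and
$|m(x)-m(\xi x)|\le6\av t$, and we get
\[
  \bigl||x_a-m(x)|-|y_a-m(y)|\bigr|\le2t_a+e_{oa}+6\av t+3\av{e_{ob}} .
\]
By Markov's inequality, $|m(x)|^{2\beta}$ and $|m(y)|^{2\beta}$ are $O(M)$.
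The weight of the index $a$ in $N^2$ is therefore $O(w_a)$, and the assertion
follows.
\end{proof}

Next we encode the signs. Given $u\in[0,\infty)^n$ and $s,s'\in\{\pm1\}^n$,
let $p_m^\pm$ be the $m$-th largest $u_a$ with $s_a=\pm1$. We put
$p_m^\pm\coloneqq\infty$ for $m\le0$, and $p_m^\pm\coloneqq0$ beyond the last
entry. Define $q_m^\pm$ in the same way from $s'$. For $k\in\ZZ$, the matching
$\mathcal M_k$ consists of the edges from the \emph{source} $p_m^\pm$ to the
\emph{target} $q_{m\pm k}^\pm$, $m\in\ZZ$. For a bounded interval $W$, let
\[
  Q_u(W,k)\coloneqq\sum_{(p,q)\in\mathcal M_k}\bigl|W\cap[p,q]\bigr|^2,
\]
where $[p,q]$ is the interval between $p$ and $q$ in either order.

\begin{lemma}\label{lem:ladder}
For $w>0$, there is a map $(u,s)\mapsto L_w(u,s)$ into Hilbert space,
invariant under simultaneous permutations, such that
$L_w(u,(1,\dots,1))=0$ and
\begin{enumerate}[\upshape(a)]
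\item $\|L_w(u,s)-L_w(u',s)\|\lesssim\|u-u'\|$;
\item $\|L_w(u,s)-L_w(u,s')\|^2\lesssim w^2\av{1;\ u>0,\ s\ne s'}$;
\item for all $u,s,s'$, there is a finitely supported integer sequence
  $(k_i)_{i\ge0}$ such that, with $U_i\coloneqq[iw,(i+2)w]$,
  \[
    \sum_{i\ge0}\bigl(Q_u(U_i,k_i)+w^2|k_i-k_{i+1}|\bigr)
    \lesssim n\,\|L_w(u,s)-L_w(u,s')\|^2 .
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_\pm(t)\coloneqq\pm\av{1;\ s=\pm1,\ u>t}$. For $i\ge0$, let $f_{2i}$ and
$f_{2i+1}$ be the distribution functions of $F_+(t)$ and $F_-(t)$ for $t$
uniform on $U_i$. With trivial entries at the negative indices, this defines
$f(u,s)\in\mathcal F$. We set
\[
  L_w(u,s)\coloneqq w\,\Theta(f(u,s))-w\,\Theta\bigl(f(u,(1,\dots,1))\bigr).
\]
On $[\frac{m-1}n,\frac mn)$, the function $1-f_{2i}$ equals
$|U_i\cap[0,p_m^+]|/(2w)$, and a reflected formula holds for $f_{2i+1}$. Since
sorting is a contraction, Proposition~\ref{prop:shift} with zero shifts gives
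(a).

If $s$ is replaced by $s'$, then $F_+$ and $F_-$ change by the same function
$\Delta$. It vanishes for large $t$, and its variation on $[0,\infty)$ is at
most $\av{1;\ u>0,\ s\ne s'}$. With the shift $\Delta(iw)$, the cost at each
of the indices $2i$, $2i+1$ is at most the variation of $\Delta$ on $U_i$.
This proves (b).

For (c), take nearly optimal shifts for $d(f(u,s),f(u,s'))$. As
$\|\tau_tf_i-f_i\|^2\le|t|$, we lose only a constant factor by using the shift
at $2i$ also at $2i+1$. The cost at each index is affine in the shift between
consecutive multiples of $1/n$. So rounding all shifts to such multiples with
a common random offset preserves the expected total cost. For the shift $k/n$,
the indices $2i$ and $2i+1$ together cost $Q_u(U_i,k)/(4nw^2)$.
\end{proof}

For radii $r\ne0$ and $t\ge0$, we define the non-decreasing functions
\[
  g(t)\coloneqq\|(t+r)^\beta\|,\qquad
  \ell(t)\coloneqq\|\kappa(t,r)^{1/2}\|,\qquad
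  v(t)\coloneqq\|\min\{t,r\}\| .
\]
By \eqref{eq:two}, $g(t)$ is the price of moving a point of radius $t$, and
$\ell(t)$ is the price of reflecting it. The next lemma builds one assignment
from information on separate ranges of radii.

\begin{lemma}\label{lem:glue}
Let $(0,\infty)$ be partitioned into consecutive half-open intervals $Z_l$,
with $l$ running through $\ZZ$ or through the integers up to some bound. Let
$w_l,g_l>0$ satisfy $w_l\lesssim|Z_l|$, $w_{l+1}\asymp w_l$ and
$g_{l+1}\asymp g_l$, and let $g\lesssim g_l$ and $\ell\lesssim g_lw_l$ on
$Z_l$. Let $\varphi_l$ be non-decreasing with $\varphi_l(0)=0$ and with slope
one on $Z_l$ and its neighbours. Then, for all signs $s,s'$,
\[
  \GM(sr,s'r)^2\lesssim\mathcal R\coloneqq\sum_lg_l^2\,
  \|L_{w_l}(\varphi_l(r),s)-L_{w_l}(\varphi_l(r),s')\|^2 .
\]
\end{lemma}

\begin{proof}
Cut each $Z_l$ into pieces of length $\asymp w_l$, so short that a piece
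together with its two neighbours has length at most $w_l$. Number all pieces
$P_i$, $i\in\ZZ$, in increasing order. Put
$W_i\coloneqq P_{i-1}\cup P_i\cup P_{i+1}$, and write $\tilde w_i=w_l$ and
$\tilde g_i=g_l$ if $P_i\subset Z_l$. In this case, $\varphi_l(W_i)$ lies in
one of the intervals $U_{i'}$ for $w_l$. We can take $i'$ non-decreasing in
$i$, with every value used $O(1)$ times. Let $k_i$ be the integer that
Lemma~\ref{lem:ladder}(c) attaches to $U_{i'}$ for $u=\varphi_l(r)$. Then
$Q_r(W_i,k_i)\le Q_u(U_{i'},k_i)$. The entries of a finitely supported
sequence are bounded by its variation, which controls the jump of $k_i$ from
$Z_l$ to $Z_{l+1}$. Hence
\[
  \sum_i\tilde g_i^2\tilde w_i^2\,b_i\lesssim n\mathcal R,\qquad
  b_i\coloneqq Q_r(W_i,k_i)/\tilde w_i^2+|k_i-k_{i-1}| .
\]

Call an edge of $\mathcal M_{k_i}$ \emph{long} if it covers a piece of $W_i$.
There are $O(b_i)$ of them. For every source in $P_i$, select its edge in
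$\mathcal M_{k_i}$ if the target lies in $W_i$. This fails only for long
edges.

Consider the left endpoint of $P_i$. Let $n_+$ and $n_+'$ be the numbers of
radii in $\bigcup_{i'\ge i}P_{i'}$ with $s_a=1$ and with $s'_a=1$. Since
sources and targets have the same radii, exactly $|n_+-n_+'+k|$ edges of
$\mathcal M_k$ cross this endpoint downwards, and equally many upwards. Apart
from long edges, we have selected the downward edges of $\mathcal M_{k_i}$ and
the upward edges of $\mathcal M_{k_{i-1}}$. So the numbers of selected edges
in the two directions differ by $O(b_{i-1}+b_i)$.

Two selected edges with the same target start in pieces $P_i$, $P_{i'}$ with
$0<i'-i\le2$, and the ranks of their sources differ by $|k_i-k_{i'}|$. There
are at most $2|k_i-k_{i'}|$ such pairs, and we delete them. Then we delete
further edges until each endpoint is crossed equally often in both directions.
This can be done for each endpoint separately, since a selected edge crosses
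at most one. Now $P_i$ contains equally many unmatched sources and targets,
namely $O(\sum_{|i'-i|\le5}b_{i'})$. We match them arbitrarily, and likewise
the points of radius zero.

Let $\sigma$ be the resulting permutation. By \eqref{eq:two},
\[
  \GM(sr,s'r)^2\lesssim
  \av{(g(r_a)+g(r_{\sigma(a)}))^2(r_a-r_{\sigma(a)})^2}
  +\av{\ell(r_a)^2;\ s_a\ne s'_{\sigma(a)}} .
\]
The remaining selected edges starting in $P_i$ preserve the sign and
contribute $O(\tilde g_i^2Q_r(W_i,k_i)/n)$. Every other source in $P_i$
contributes $O(\tilde g_i^2\tilde w_i^2/n)$. The total is $O(\mathcal R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We construct a map $\Psi(r,s)$, invariant under simultaneous permutations,
such that
\begin{gather}
  \|\Psi(r,s)-\Psi(r',s)\|\lesssim N(r,r'),\label{eq:P1}\\
  \GM(sr,s'r)\lesssim\|\Psi(r,s)-\Psi(r,s')\|\lesssim D(sr,s'r).\label{eq:P2}
\end{gather}

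\emph{Step 1: Definition.}
For $r\ne0$ and $j\in\ZZ$, let
$R_j\coloneqq\inf\{t:v(t)\ge2^j\}\in(0,\infty]$, so that $v(R_j)\le2^j$. Put
$V_j\coloneqq[R_j,R_{j+1})$, and let $j(t)$ be the index with $t\in V_{j(t)}$.
As weights we take
\[
  c_j\coloneqq\bigl\|r^\beta\min\{(v(r)-2^{j-1})_+,\,2^{j-1}\}\bigr\| .
\]
They satisfy
\begin{equation}\label{eq:c}
  4^{j-1}\av{r^{2\beta};\ r\ge R_j}\le c_j^2
  \le4^{j-1}\av{r^{2\beta};\ r\ge R_{j-1}} .
\end{equation}
We define $Y_j(r,s)$ as a direct sum of \emph{blocks} of the form
$\gamma L_w(\varphi_l(r),s)$.
\begin{itemize}
\item For $\alpha=1$, there is one block. It has $l=j+2$, $\gamma=1$, $w=2^l$
  and $\varphi_l(t)\coloneqq\int_0^t\chi(2^{-l}v(t'))\,dt'$. Here $\chi\ge0$
  is smooth, equal to one on $[\frac12,4]$ and supported in $(\frac14,8)$.
\item For $\alpha>1$, there is one block for each $(l,p,q)\in\ZZ^3$. It has
  $w=2^{p-q}$, $\varphi_l(t)\coloneqq\min\{(t-2^{l-1})_+,2^{l+2}\}$ and, with
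  $\psi(t)\coloneqq(1-|t|)_+$,
  \[
    \gamma=2^q\,\psi(\log_2\ell(2^l)-p)\,\psi(\log_2g(2^l)-q)\,
    \psi(\log_2v(2^l)-j-2).
  \]
  For each $l$, at most eight triples $(j,p,q)$ have $\gamma\ne0$, and one of
  them has $\gamma\ge2^q/8$.
\end{itemize}
For $r=0$, let $Y=0$ and $c=0$. With
$Y^\pm_j\coloneqq Y_j(r,s)\pm Y_j(r,-s)$, we set
\[
  \Psi(r,s)\coloneqq Y^+\oplus\Xi(Y^-,c).
\]

Let $\Omega_j(t)$ be the sum of $\gamma^2w^2$ over the blocks of $Y_j$ with
$\varphi_l(t)>0$. Then
\begin{equation}\label{eq:Omega}
  \Omega_j(t)=0\quad\text{for }t<R_j,\qquad
  \sum_{i\le j}\Omega_i(t)\lesssim\ell(\min\{t,R_{j+3}\})^2 .
\end{equation}
For $\alpha=1$, this is immediate from $\ell=v$. For $\alpha>1$, a block of
$Y_j$ with $\gamma\ne0$ has $2^{j+1}<v(2^l)<2^{j+3}$ and
$\gamma w\lesssim\ell(2^l)$. The claim then follows from $v(2t)\le2v(t)$ and
$2^{\min\{1,\beta\}}\le\ell(2t)/\ell(t)\le2^{\max\{1,\beta\}}$. In particular,
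Lemma~\ref{lem:ladder}(b) gives $\sum_j\|Y_j\|^2\lesssim\|\ell(r)\|^2$. Hence
$\Psi$ is well defined and continuous at $r=0$.

\emph{Step 2: Changing the radii.}
Along the segment from $r$ to $r'$, we have
\[
  \mathcal N\coloneqq\av{r^{2\beta}\dot r^2}+\av{r^{2\beta}}\|\dot r\|^2
  \lesssim N(r,r')^2 .
\]
By \eqref{eq:xi1}, estimate \eqref{eq:P1} follows once $\sum_j\dot c_j^2$ and
$\sum_j\|\dot Y_j\|^2$ are $O(\mathcal N)$. For the first sum, this results
from $v(r_a)\le r_a$ and $|\partial(v(r_a))|\le|\dot r_a|+\|\dot r\|$, since
for each $a$ only one of the truncations in the definition of the $c_j$ has a
non-zero slope. For the second sum, note that for fixed $t\in V_j$
\[
  |\dot v(t)|\le\frac{\av{r|\dot r|;\ r\le t}}{v(t)}
  \le\sum_{i\le j}2^{i+1-j}\av{\dot r^2;\ r\in V_i}^{1/2}.
\]
By Young's convolution inequality,
\begin{equation}\label{eq:v}
  \sum_j\sup_{t\in V_j}\dot v(t)^2\lesssim\|\dot r\|^2 .
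\end{equation}

Let $\alpha=1$. As $\|\min\{r,R_{l+3}\}\|\le2^{l+3}$, we have
\[
  \|\partial(\varphi_l(r))\|\lesssim\|\chi(2^{-l}v(r))\,\dot r\|
  +\sup_{R_{l-2}\le t<R_{l+3}}|\dot v(t)| .
\]
By \eqref{eq:v}, the squares sum to $O(\|\dot r\|^2)$, and
Lemma~\ref{lem:ladder}(a) applies.

Let $\alpha>1$. The motion of the vectors $\varphi_l(r)$ contributes
$O(\|g(r)\dot r\|^2)=O(\mathcal N)$. Put $T(t)\coloneqq\av{1;\ r>t/2}$. By
Lemma~\ref{lem:ladder}(b), $\|L_w(\varphi_l(r),s)\|^2\lesssim w^2T(2^l)$. So
the change of the factors $\gamma$ contributes at most a multiple of
\[
  \sum_{t\in2^\ZZ}T(t)\,\ell(t)^2\Bigl(\frac{\dot\ell(t)^2}{\ell(t)^2}
  +\frac{\dot g(t)^2}{g(t)^2}+\frac{\dot v(t)^2}{v(t)^2}\Bigr).
\]
We have $\ell(t)\le tg(t)$, and both $|\dot\ell(t)|$ and $t|\dot g(t)|$ are
$O(\|t(t+r)^{\beta-1}\dot r\|)$. Since $\beta>0$,
\[
  \sum_tT(t)\,t^{2\beta}\lesssim\av{r^{2\beta}},\qquad
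  \sum_tT(t)\,t^2(t+r_a)^{2\beta-2}\lesssim r_a^{2\beta}+\av{r^{2\beta}} .
\]
This bounds the first two terms by $O(\mathcal N)$. For the third term, use
$\ell(t)^2\le t^{2\beta}v(t)^2+t^2\av{r^{2\beta}}$. The first summand is
handled by $|\dot v(t)|\le\|\dot r\|$. The second one is handled by
\eqref{eq:v} and $\sum_{t\in2^\ZZ\cap V_j}t^2T(t)\lesssim
v(R_{j+1})^2\le4^{j+1}$. This proves \eqref{eq:P1}.

\emph{Step 3: Changing the signs.}
Fix $r\ne0$ and omit it from the notation. Points of radius zero play no role
in this step. By \eqref{eq:xi2} and the parallelogram law,
\begin{equation}\label{eq:Psi}
  \|\Psi(s)-\Psi(s')\|^2\asymp\inf_\eta\ \sum_j\sum_\pm
  \|Y_j(\pm s)-Y_j(\pm\eta_js')\|^2+\Cut_c(\eta).
\end{equation}
We claim that, for all $s,s',\eta$ and $\xi=ss'$,
\begin{equation}\label{eq:key}
  \sum_j\|Y_j(s)-Y_j(\eta_js')\|^2
  \lesssim\av{\ell(r)^2;\ \xi\ne\eta_{j(r)}}+\Cut_c(\eta).
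\end{equation}
By Lemma~\ref{lem:ladder}(b), the left side is
$O(\sum_i\av{\Omega_i(r);\ \xi\ne\eta_i})$. If $\Omega_i(r_a)>0$ and
$\xi_a\ne\eta_i$, then $\xi_a\ne\eta_{j(r_a)}$, or $\eta_j\ne\eta_{j-1}$ for
some $i<j\le j(r_a)$. By \eqref{eq:Omega}, the first case gives the first term
in \eqref{eq:key}. By \eqref{eq:Omega} and \eqref{eq:c}, a jump at $j$
contributes at most a multiple of
\[
  \av{\kappa(\min\{r_a,R_{j+3}\},r_b);\ r_a\ge R_j}
  \le2\,v(R_{j+3})^2\av{r^{2\beta};\ r\ge R_j}\lesssim c_j^2 .
\]
This proves \eqref{eq:key}.

For the upper bound in \eqref{eq:P2}, let
$F\coloneqq\av{\kappa(r_a,r_b);\ \xi_a\ne\xi_b}$. If $R_{j-1}<\infty$, let
$\eta_j$ be the majority value of $\xi_b$ with respect to the weights
\[
  \min\{r_b,R_{j-1}\}^2-\min\{r_b,R_{j-2}\}^2,
\]
whose mean is $3\cdot4^{j-2}$. The other $\eta_j$ are arbitrary. The sum of
these weights over the $j$ with $R_{j-1}\le r_a$, multiplied by
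$r_a^{2\beta}$, is at most $\kappa(r_a,r_b)$. Therefore
\[
  \Sigma\coloneqq\sum_j4^j\av{r^{2\beta};\ r\ge R_{j-1},\ \xi\ne\eta_j}
  \lesssim F .
\]
At a jump, every $\xi_a$ differs from $\eta_j$ or from $\eta_{j-1}$, so
\eqref{eq:c} gives $\Cut_c(\eta)\lesssim\Sigma$. The first term in
\eqref{eq:key} equals $\av{\kappa(r_a,r_b);\ \xi_a\ne\eta_{j(r_a)}}$. Here the
pairs with $r_b\le r_a$ contribute at most
$\av{r^{2\beta}v(r)^2;\ \xi\ne\eta_{j(r)}}\lesssim\Sigma$. The other pairs
have $\xi_b\ne\xi_a$ or $\xi_b\ne\eta_{j(r_a)}$, and they contribute at most
\[
  F+\sum_j\av{r^2;\ r\in V_j}\,\av{r^{2\beta};\ r\ge R_j,\ \xi\ne\eta_j}
  \lesssim F+\Sigma .
\]
Now \eqref{eq:Psi}, \eqref{eq:key} and \eqref{eq:two} give the upper bound.

For the lower bound, let $\eta$ be arbitrary and put
$s''_a\coloneqq\eta_{j(r_a)}s'_a$. By \eqref{eq:two} and \eqref{eq:c},
\[
  D(s'r,s''r)^2\lesssim\sum_{\eta_j\ne\eta_{j-1}}
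  \av{r^2;\ r<R_j}\,\av{r^{2\beta};\ r\ge R_j}\lesssim\Cut_c(\eta).
\]
Moreover, \eqref{eq:key} gives
$\sum_j\|Y_j(s'')-Y_j(\eta_js')\|^2\lesssim\Cut_c(\eta)$. We apply
Lemma~\ref{lem:glue} to $s$ and $s''$. For $\alpha=1$, the $Z_l$ are the
non-empty $V_l$, with $g_l=1$ and $w_l=2^l$. Here $|Z_l|\ge2^l$ because $v$ is
$1$-Lipschitz. For $\alpha>1$, we take $Z_l=[2^l,2^{l+1})$ and a block with
$\gamma\ge2^q/8$. Then $g_l\coloneqq\gamma\asymp g(2^l)$ and
$w_l\asymp\ell(2^l)/g(2^l)\le2^l$, and both $g$ and $\ell$ change by a bounded
factor when $t$ is doubled. In either case,
\[
  \GM(sr,s''r)^2\lesssim\sum_j\|Y_j(s)-Y_j(s'')\|^2
  \lesssim\sum_j\|Y_j(s)-Y_j(\eta_js')\|^2+\Cut_c(\eta).
\]
The triangle inequality and \eqref{eq:Psi} complete the proof of
\eqref{eq:P2}.

\emph{Step 4: The embedding.}
Let $P(r)\coloneqq(r_a^\alpha)_a\oplus((r_a+r_b)^\alpha)_{a,b}$, with averaged
norms. With $\varepsilon\coloneqq r-r'$ and $w\coloneqq(r+r')^{2\beta}$, we
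have
\[
  \|P(r)-P(r')\|^2
  \asymp\av{w_a\varepsilon_a^2}+\av{w_a(\varepsilon_a+\varepsilon_b)^2}
  \asymp\av{w_a\varepsilon_a^2}+\av{w_a\varepsilon_b^2}\asymp N(r,r')^2 .
\]
Sorting both $r$ and $r'$ does not increase the left side, by the
rearrangement inequality applied first in $a$ and then in $b$. For
$x\in\RR^n$, write $x-m(x)=sr$, let $r^\uparrow$ be the sorted vector, and put
\[
  \Phi_n(x)\coloneqq P(r^\uparrow)\oplus\Psi(r,s).
\]
This map is invariant under permutations. Let $y-m(y)=s'r'$.

If $y$ is ordered such that $D(x,y)=\GM(x,y)$, then Lemma~\ref{lem:centre} and
\eqref{eq:two} bound $N(r,r')$ and $D(sr,s'r)$ by $O(\GM(x,y))$. Hence
$\|\Phi_n(x)-\Phi_n(y)\|\lesssim\GM(x,y)$ by \eqref{eq:P1} and \eqref{eq:P2}.

If instead $x$ and $y$ are ordered by their radii, then
$N(r,r')\lesssim\|\Phi_n(x)-\Phi_n(y)\|$, and
\begin{align*}
  \GM(x,y)&\le\GM(sr,s'r)+D(s'r,s'r')\\
  &\lesssim\|\Psi(r,s)-\Psi(r',s')\|+N(r,r')
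  \lesssim\|\Phi_n(x)-\Phi_n(y)\| .
\end{align*}
After rescaling $\Phi_n$, we obtain \eqref{eq:disc}.
\end{proof}

Our embedding is infinite-dimensional, and we have made no attempt to keep
$C_\alpha$ small. We do not know the best constants for $\alpha=1$ and
$\alpha=2$, nor whether an embedding of bounded distortion can be evaluated
about as fast as the points can be sorted.

\end{document}
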